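# Partial ranking of products in few rounds: lower bounds for separated classes of users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender based on partial ranking finds the class of a user by having the user sort a few witness products. We study how many witnesses are needed in the worst case for $n$ products and $\theta$ known classes. We assume that no two classes agree on the order of more than a fixed fraction of the products, and that witnesses are chosen in a fixed number $t$ of rounds.

For $\ln n\le\theta\le n^{O(1)}$ the answer is $\min(\theta,\sqrt n)^{1/t}$, up to a factor $O(\ln n)$. For fixed $\gamma>0$ and $n^{1/2+\gamma}\le\theta\le 2^n$ it is $\Theta(n^{1/(2t)}(\ln\theta)^{1-1/(2t)})$. For $\ln n\le\theta\le n^{1/2-\gamma}$ it is $\Theta(\theta)$ with one round and $\Theta(\sqrt{\theta\ln n})$ with two.

## 1 Introduction & related work

Collaborative filtering serves a new user by finding known users with the same taste. Hémon, Largillier and Peyronnet [1] do this from ordinal information alone. Users fall into $\theta$ classes, each with its own ranking of the $n$ products, and a committee represents the classes. A newcomer sorts a set $W$ of witness products and receives the favorites of a committee member who sorts $W$ in the same way.

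Three statements about $|W|$ appear in [1]. It is necessary that $|W|!\ge\theta$, some set of at most $2(\theta-1)$ products always works, and $\lceil\sqrt\theta\rceil$ random products are said to work with high probability. The proof of the last statement treats the rankings as independent and uniformly random. For arbitrary rankings the linear bound is tight: take one ranking and $\theta-1$ others obtained from it by disjoint adjacent transpositions. This family appears in [2], and the linear bound is a relative of Bondy's theorem [3].

The classes in that example are almost identical, whereas [1] has in mind classes that are sufficiently different. We ask how far such an assumption lowers the bound. If any two classes disagree on a constant fraction of the *pairs* of products, a union bound shows that $O(\ln\theta)$ random pairs suffice. We consider the weaker assumption that a constant fraction of the *products* must be removed before two classes agree, that is, the classes are far apart in Ulam distance. We also let the recommender choose its witnesses in $t$ rounds. For fixed $t$ and $\gamma$, we obtain the following worst-case numbers of witnesses.

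| Rounds | $\ln n\le\theta\le n^{1/2-\gamma}$ | $n^{1/2+\gamma}\le\theta\le2^n$ |
|---|---|---|
| $1$ | $\Theta(\theta)$ | $\Theta(\sqrt{n\ln\theta})$ |
| $2$ | $\Theta(\sqrt{\theta\ln n})$ | $\Theta(n^{1/4}(\ln\theta)^{3/4})$ |
| $t\ge 3$ | $\Omega(\theta^{1/t})$ and $O(\theta^{1/t}(\ln n)^{1-1/t})$ | $\Theta(n^{1/(2t)}(\ln\theta)^{1-1/(2t)})$ |

Thus, with a large catalog, the linear bound of [1] can be improved only by a constant factor, even if no two classes agree on more than 1% of the products. On our examples, $\sqrt\theta$ witnesses chosen in one round give a good recommendation to an arbitrarily small fraction of the users. Proposition 3 and Theorem 1 of [1] therefore need an assumption stronger than this separation. A second round restores $\sqrt\theta$, at the price of an unavoidable factor $\sqrt{\ln n}$.

We know of no earlier bounds under this separation. The work [4] on collaborative filtering counts pairwise probes, and [5] recovers an unknown mixture of rankings from its restrictions to many subsets. Trade-offs between rounds and queries are known for comparison sorting [6] and for property testing [7].

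We borrow several ideas. Our main construction has the pointer-following shape used in [7], and each of its levels is a random perfect hash family [8]. Finding one of many disjoint inversions with about $\sqrt n$ samples is the birthday argument of [9]. Lemma 5 combines the search tree argument of [10] with the majority vote used in exact learning [11].

Section 2 gives the model. Section 3 proves the lower bounds, and Section 4 gives the recommenders and the main theorem. Three lemmas are proved in the appendix.

## 2 Framework and principle of the proofs

### 2.1 Modeling of users and questionnaires

Let $\mathcal P$ be a set of $n$ products. A *ranking* $\sigma$ is a linear order $<_\sigma$ on $\mathcal P$, best product first, and $\sigma|_W$ is the order it induces on $W\subseteq\mathcal P$. The classes form a family $\mathcal S$ of rankings. As in Proposition 2 of [1], the recommender knows $\mathcal S$. Our lower bounds therefore hold whatever the size of the committee.

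**Definition 1.** *The agreement $\mathrm{agr}(\sigma,\tau)$ is the largest size of a set $X$ with $\sigma|_X=\tau|_X$. A family is $\alpha$-separated if any two distinct members have agreement at most $\alpha n$.*

**Definition 2.** *A $t$-round questionnaire chooses sets $W_1\subseteq\dots\subseteq W_t$, each as a function of the earlier answers. A user with ranking $\sigma$ answers $\sigma|_{W_s}$ in round $s$. The cost is the maximum of $|W_t|$ over $\sigma\in\mathcal S$. The questionnaire identifies $\mathcal S$ if distinct members give distinct sequences of answers.*

**Definition 3.** *$w_t(n,\theta)$ is the least $k$ such that every $\alpha$-separated family of at most $\theta$ rankings is identified by a $t$-round questionnaire of cost at most $k$.*

Questionnaires are deterministic unless stated otherwise. We may assume that a questionnaire of cost at most $k$ never uses more than $k$ products, even on answers that no member of $\mathcal S$ gives.

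A *recommender* runs a questionnaire and then outputs $r$ products. Following [1], the recommendation is *good* if it contains one of the user's first $r$ products. Identifying $\mathcal S$ allows a good recommendation for everyone, so lower bounds for recommenders are also lower bounds for $w_t$.

Throughout, the integers $t,r\ge1$ and the reals $\alpha,\eta,\varepsilon\in(0,1)$ and $\gamma\in(0,1/2)$ are fixed. Constants may depend on them, and $n$ is sufficiently large. We often use the fact that there are at most $n^{2k}$ sets of at most $k$ products.

### 2.2 Principle of the proofs

An *ordered partition* is a sequence of disjoint blocks covering $\mathcal P$. It describes a ranking up to the order inside the blocks.

Suppose a block is cut at random into $q$ parts. Far fewer than $\sqrt q$ witnesses in that block will probably fall in different parts, and their order then says nothing about the inside of the parts. So a round with $k$ witnesses should divide the block size by about $k^2$, and about $k$ alternative cuts should defeat all choices of witnesses. Repeating this $t$ times uses about $k^{2t}$ products and $k^t$ classes, which explains the value $\min(\theta,\sqrt n)^{1/t}$.

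The exact power of $\ln\theta$ needs one more idea. An adversary can divide the catalog into about $\ln\theta$ zones and give up those in which the witnesses are concentrated.

## 3 Lower bounds on the witness products set

### 3.1 A tree of rankings

Let $\ln n\le\theta\le2^n$, $M=\lceil2r/\eta\rceil$ and $b_*=\max(\lceil44^{4/\alpha}\rceil,Mr)$. Given an integer $\Lambda$ with $1\le\Lambda\le n/b_*$, put

$$B=\lfloor(\theta/M)^{1/t}\rfloor,\qquad q=\Big\lfloor\Big(\frac n{\Lambda b_*}\Big)^{1/t}\Big\rfloor,\qquad b=\Big\lfloor\frac n{\Lambda q^t}\Big\rfloor\ge b_*.$$

Declare $\Lambda q^tb$ products *active*. Fewer than $\Lambda q^t\le n/b_*\le\alpha n/4$ products are inactive.

We build a random tree. Each node of depth at most $t$ carries an ordered partition. A node of depth less than $t$ has $B$ children, and a node of depth $t$ has $M$ children, which are leaves. The children of a node are drawn independently given that node. To *shuffle* a block is to order it uniformly at random.

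- The root has one block containing all active products, followed by the inactive products as singletons.
- A child of the root shuffles the active block and cuts it into $\Lambda q$ equal blocks. These are grouped into $\Lambda$ *zones* of $q$ consecutive blocks. Zones are sets of products and are inherited by all descendants. No zone is *frozen* yet.
- A child of a node $v$ of depth $1,\dots,t-1$ chooses its frozen zones uniformly among the sets of at most $\alpha\Lambda/4$ zones that include those frozen at $v$. It then shuffles every active block of $v$. The block is cut into singletons if its zone is frozen, and into $q$ equal blocks otherwise.
- A node of depth $t$ also draws, uniformly and independently of its partition, disjoint sets $R_1,\dots,R_M$ of $r$ products each. Its $i$-th leaf shuffles every block, reads off a ranking, and moves $R_i$ to the front.

At depth $s\ge1$, blocks in unfrozen zones have size $q^{t-s}b$. Let $\mathcal S$ be the family of the $MB^t\le\theta$ leaves. Since $B\ge2$, there are also at most $\theta$ nodes of depth less than $t$.

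**Lemma 1.** *With probability at least $1-2^{-n}$, any two leaves have agreement at most $\alpha n$.*

*Proof.* See the appendix.

A node *resolves* $W$ if none of its blocks contains two products of $W$ and, when its depth is $t$, the set $W$ avoids $R_1\cup\dots\cup R_M$. The blocks of such a node induce an order on $W$.

A path $v_0,\dots,v_t$ from the root *defeats* a questionnaire if $v_s$ resolves $W_s$ for $s=1,\dots,t$, where each $W_s$ is answered with the order induced by $v_s$. In this process $W_s$ depends only on $v_0,\dots,v_{s-1}$.

**Lemma 2.** *If a path defeats the questionnaire of a recommender, then at most $r$ of the $M$ leaves below $v_t$ receive a good recommendation.*

*Proof.* Outside $R_1\cup\dots\cup R_M$, these leaves respect every partition on the path. Each $W_s$ is contained in $W_t$, which avoids that union. So all $M$ leaves give the answers induced by the path and receive the same $r$ products. These products meet at most $r$ of the disjoint sets of favorites $R_i$. ∎

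### 3.2 Cardinality needed to serve every user

**Proposition 1.** *Let $n^{1/2+\gamma}\le\theta\le2^n$. There is an $\alpha$-separated family of at most $\theta$ rankings such that any deterministic $t$-round recommender that is good for every member has cost $\Omega(n^{1/(2t)}(\ln\theta)^{1-1/(2t)})$.*

*Proof.* Use the tree with $\Lambda=\lfloor c\ln\theta\rfloor$, where $c=\min(1/b_*,\gamma/(4t))$. Put

$$k=\lfloor\alpha\Lambda\sqrt q/4\rfloor=\Theta\big(n^{1/(2t)}(\ln\theta)^{1-1/(2t)}\big).$$

Let $|W|\le k$. A zone is *heavy* if it contains more than $\sqrt q$ products of $W$, so at most $\alpha\Lambda/4$ zones are heavy. A node *fits* $W$ if all its frozen zones are heavy. A node that fits $W$ also fits every superset of $W$.

We claim that if a node $v$ of depth less than $t$ fits $W$, then a random child fits and resolves $W$ with probability at least $e^{-3\Lambda}$.

When a block is shuffled and cut into $Q$ equal parts, any $j\le Q/2+1$ given products fall in different parts with probability at least

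$$\prod_{i<j}(1-i/Q)\ge e^{-j^2/Q}.\tag{1}$$

If $v$ is the root, (1) gives probability at least $e^{-k^2/(\Lambda q)}\ge e^{-\Lambda}$. Otherwise, with probability at least $2^{-\Lambda}$, the child freezes exactly the heavy zones. Condition on this event. The blocks in unfrozen zones contain $j_1,j_2,\dots\le\sqrt q$ products of $W$, and $\sum_i j_i^2/q\le k/\sqrt q\le\Lambda$. By (1), all of $W$ is separated with probability at least $e^{-\Lambda}$.

If the child has depth $t$, its sets $R_i$ meet $W$ with probability at most $Mrk/n\le b_*\Lambda q/(4n)\le1/4$. The claim follows because $\frac34(2e)^{-\Lambda}\ge e^{-3\Lambda}$.

Now consider the event that some node of depth less than $t$ fits some $W$ with $|W|\le k$, but has no child that fits and resolves $W$. Its probability is at most

$$\theta\,n^{2k}\exp(-Be^{-3\Lambda}).$$

We have $Be^{-3\Lambda}=\Omega(\theta^{(1-3\gamma/4)/t})$. Also $\sqrt n\le\theta^{1/(1+2\gamma)}\le\theta^{1-\gamma}$, so $\ln\theta+2k\ln n=O(\theta^{(1-\gamma)/t}\ln^2\theta)$. The probability therefore tends to $0$.

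Fix a tree for which this event does not occur and the conclusion of Lemma 1 holds. Consider a recommender of cost at most $k$. The root fits $W_1$. If $v_{s-1}$ fits $W_s$, choose a child $v_s$ that fits and resolves $W_s$. When $s<t$, this child also fits $W_{s+1}\supseteq W_s$. The resulting path defeats the questionnaire. Since $M>r$, Lemma 2 gives a leaf whose recommendation is not good. ∎

### 3.3 Cardinality needed to serve a random user

Without frozen zones, the same tree resists randomized recommenders that may fail for most users. A randomized recommender of cost at most $k$ is a distribution over deterministic ones of cost at most $k$.

**Proposition 2.** *Let $\theta\ge\ln n$. Put $\lambda=1$ if $\theta\le n^{1/2-\gamma}$, and $\lambda=\ln n$ otherwise. For a constant $c>0$, there is an $\alpha$-separated family of at most $\theta$ rankings on which every randomized $t$-round recommender of cost at most*

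$$k=\big\lfloor c\min(\theta^{1/t}/\lambda,\ n^{1/(2t)})\big\rfloor$$

*is good for a uniformly random member with probability at most $\eta$.*

*Proof.* We may assume $\theta\le n$, as larger values give the same $k$. Use the tree with $\Lambda=1$. Then no zone is ever frozen, and $q=\Theta(n^{1/t})$.

Given a node and a set $W$ with $|W|\le k$, a random child fails to resolve $W$ with probability at most

$$\binom k2\frac1q+\frac{Mrk}n\le\frac{k^2}q=:u,$$

since $Mr/n\le b_*/n\le1/q$. Put $\xi=\eta/(2t)$. If $\lambda=1$ then $u=O(n^{-2\gamma/t})$, and otherwise $u=O(c^2)$. For small $c$, both cases give

$$\ln\frac{\xi}{eu}\ge\frac{\gamma\ln n}{t\lambda}.$$

By the Chernoff bound, at least $\xi B$ children fail with probability at most $(eu/\xi)^{\xi B}$. Since $B=\Omega(\theta^{1/t})$, this is at most $n^{-3k}$ for small $c$. There are at most $n^{2k+1}$ choices of the node and of $W$, and $k\to\infty$. We can therefore fix a tree that satisfies Lemma 1 and in which, for every node of depth less than $t$ and every such $W$, fewer than $\xi B$ children fail.

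A uniform leaf is reached by choosing a uniform child at each step. For a deterministic recommender, the path defeats the questionnaire with probability at least $1-t\xi$. By Lemma 2, the recommendation is good with probability at most $t\xi+r/M\le\eta$. Averaging extends this to randomized recommenders. ∎

The case $t=1$ and $\theta\le n^{1/2-\gamma}$, with classes of equal size, is the example announced in the introduction.

### 3.4 Cardinality needed with two rounds and few classes

A different construction gains a factor $\sqrt{\ln n}$. Its classes are derived from base orders by changes at one of $\Theta(\ln n)$ scales, and the first round cannot inspect most scales of every base.

**Proposition 3.** *If $\ln n\le\theta\le n^{1/2-\gamma}$, then $w_2(n,\theta)=\Omega(\sqrt{\theta\ln n})$.*

We first describe the family, with new notation. Let $h=\lceil8/\alpha\rceil$, and let $J$ be the set of integers $j$ with $h^{j-1}\ge n^{(1-\gamma)/2}$ and $h^{j+1}\le\sqrt n$. Then $d=|J|$ is $\Theta(\ln n)$ and at most $(\ln n)/2$. Put

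$$H=h^{1+\max J},\qquad B=\big\lfloor\sqrt{\theta/(2d)}\big\rfloor\ge1,\qquad k=\lfloor\gamma Bd/32\rfloor.$$

Thus $k=\Theta(\sqrt{\theta\ln n})$ and $k^2\le n^{1/2-\gamma}\ln n$. Declare $N=H\lfloor n/H\rfloor$ products active. The others, fewer than $\sqrt n$, come last in a fixed order in every ranking.

A *base* is an order of the active products. Cutting it into consecutive intervals of length $h^j$ gives its *$j$-segments*. Take a base, a scale $j\in J$ and a *slope* $a\in\{1,\dots,h^{j-1}\}$. Inside each $(j+1)$-segment, the product at position $x$ of the $i$-th $j$-segment gets the *time*

$$T=x+ia\in[0,2h^j),\qquad 0\le x<h^j,\quad0\le i<h.$$

Keep the $(j+1)$-segments in order and sort each of them by time. Breaking all ties by increasing $i$, or all by decreasing $i$, gives two rankings, which we call *twins*.

Draw $B$ uniform bases and, for each $j\in J$, $B$ uniform slopes, all independently. Combine every base with each of the $Bd$ drawn pairs $(j,a)$. This gives $2B^2d\le\theta$ rankings.

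**Lemma 3.** *With probability $1-o(1)$, any two of these rankings have agreement at most $\alpha n$.*

*Proof.* See the appendix.

*Proof of Proposition 3.* The *excess* of $W$ in a base is the number of active products of $W$ minus the number of segments of length $H$ that $W$ meets. We show that, with probability $1-o(1)$, every $W$ with $|W|\le k$ has two properties.

(a) In some base, $W$ has excess at most $d/2$.

(b) For every base, $W$ distinguishes fewer than $Bd/2$ of its $Bd$ pairs of twins.

For (a), reveal the positions of the active products of $W$ one by one. Each falls in an already occupied segment with conditional probability at most $kH/(N-k)\le2k/\sqrt n$. So the excess is at least $m$ with probability at most $(2k^2/\sqrt n)^m\le n^{-\gamma m/4}$. The bases are independent, so (a) fails for $W$ with probability at most $n^{-\gamma Bd/8}$.

For (b), condition on the bases and fix one. Twins differ on $W$ only if two products of $W$ in the same $(j+1)$-segment have equal times. For given $j$, two products tie for at most one slope. So $W$ distinguishes each pair of twins, independently, with probability at most $k^2n^{-(1-\gamma)/2}\le n^{-\gamma/4}/4$. It distinguishes at least half of the pairs with probability at most $2^{Bd}(n^{-\gamma/4}/4)^{Bd/2}=n^{-\gamma Bd/8}$.

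The total probability of failure is at most $(B+1)n^{2k-\gamma Bd/8}=o(1)$. Fix a family that satisfies (a), (b) and Lemma 3.

Consider a two-round questionnaire of cost at most $k$, and a base in which $W_1$ has excess at most $d/2$. Let $c_j$ be the number of $j$-segments that meet $W_1$. This sequence is nonincreasing, and its total drop from $j=0$ to $j=1+\max J$ is the excess. Hence $c_j=c_{j+1}$ for at least $d/2$ scales $j\in J$.

At such a scale, products of $W_1$ that share a $(j+1)$-segment also share a $j$-segment. Every ranking built from this base at this scale therefore orders the active products of $W_1$ as the base does. So at least $Bd/2$ pairs of twins give the same first answer and receive the same set $W_2$. By (b), one of these pairs is not distinguished. ∎

## 4 Recommenders

We give two questionnaires. Each identifies the class of the user, after which the recommender outputs the $r$ favorite products of that class.

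### 4.1 Many classes

The first questionnaire refines an ordered partition $\Pi$. Write $\Pi[\rho,b]$ for the result of sorting each block by the ranking $\rho$ and cutting it into consecutive *parts* of size $b$. A *conflict* of $\tau$ with $\Pi[\rho,b]$ is a pair $(x,y)$ from one block of $\Pi$ such that $x$ lies in an earlier part than $y$ but $y<_\tau x$.

**Lemma 4.** *Let $\Pi$ divide $N$ products into $g$ blocks of size $qb$, and let $\Lambda\ge1$. Assume either that $g=1$ and $q\ge\Lambda$, or that $g\ge\Lambda$. There is a random set $V$, of expected size $\sqrt{\Lambda q}$ in the first case and $\Lambda\sqrt q$ in the second, with the following property. For all $\rho,\tau$ such that $\tau$ has at least $\delta N$ disjoint conflicts with $\Pi[\rho,b]$,*

$$\Pr[\rho|_V=\tau|_V]\le e^{-\delta^2\Lambda/32}.$$

*Proof.* See the appendix.

**Initialization**

- Set $\delta=\varepsilon/(4t)$ and $\Lambda=\lceil96\delta^{-2}\ln\theta\rceil$. If $n\le\Lambda$, have the user sort all products and stop.
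- Append dummy products, in the same order, to the end of every ranking, so that the total is $N=\Lambda2^m$ with $n\le N<2n$.
- Set $b_s=2^{\lfloor m(t-s)/t\rfloor}$ for $0\le s\le t$, and $q_s=b_{s-1}/b_s$ for $1\le s\le t$. Let $\Pi_0$ have a single block.

**Algorithm**

*Input:* a user with unknown ranking $\sigma\in\mathcal S$.

*Output:* a ranking $\pi$, namely $\Pi_t$ without the dummies.

*Behavior:* for $s=1,\dots,t$:

1. Choose a set $V_s$ of at most $3\Lambda\sqrt{q_s}$ products such that, whenever $\rho,\tau\in\mathcal S$ agree on $V_s$, the ranking $\tau$ has fewer than $\delta N$ disjoint conflicts with $\Pi_{s-1}[\rho,b_s]$.
2. Add the real products of $V_s$ to the witnesses. From the answer, find $\rho\in\mathcal S$ with $\rho|_{V_s}=\sigma|_{V_s}$.
3. Set $\Pi_s=\Pi_{s-1}[\rho,b_s]$.

All choices are made by a fixed rule.

**Proposition 4.** *Let $\mathcal S$ be any family of at most $\theta$ rankings, where $\theta\ge2$. The algorithm has cost $O(n^{1/(2t)}(\ln\theta)^{1-1/(2t)})$, and its output satisfies $\mathrm{agr}(\pi,\sigma)\ge(1-\varepsilon)n$. If $\mathcal S$ is $\alpha$-separated and $\varepsilon<(1-\alpha)/2$, the algorithm identifies $\mathcal S$.*

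*Proof.* If $n\le\Lambda$, the cost is $n\le n^{1/(2t)}\Lambda^{1-1/(2t)}$ and $\sigma$ is found exactly. Suppose that $n>\Lambda$.

Step 1 is possible by Lemma 4. In round 1 there is one block, cut into $\Lambda q_1$ parts. In a later round $s$ there are at least $\Lambda$ blocks, each cut into $q_s$ parts. In both cases the random set has expected size $\Lambda\sqrt{q_s}$. It is too large with probability at most $1/3$, and it fails for some pair $(\rho,\tau)$ with probability at most $\theta^2\theta^{-3}\le1/2$.

Since $q_s\le2^{\lceil m/t\rceil}\le4(n/\Lambda)^{1/t}$, the cost is at most $6t\Lambda(n/\Lambda)^{1/(2t)}$.

For each round, take a maximal set of disjoint conflicts of $\sigma$ and delete their products. Fewer than $2t\delta N\le\varepsilon n$ products are deleted in total, and no conflict remains. Since $b_t=1$, any two remaining products are placed in different parts for the first time in some round. They are not a conflict in that round, so $\pi$ and $\sigma$ order them alike.

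Finally, two members of $\mathcal S$ that give the same answers lead to the same $\pi$. They then have agreement at least $(1-2\varepsilon)n$, which exceeds $\alpha n$ when $\varepsilon<(1-\alpha)/2$. ∎

For $t=1$ the random set of Lemma 4 includes each product independently with the same probability. So uniform sampling, as proposed in [1], has optimal worst-case order in the range of Proposition 1, once the sample size is set to $\Theta(\sqrt{n\ln\theta})$.

### 4.2 Few classes

The second questionnaire splits the set of classes that are still possible. Put $D=4\log_2n/(1-\alpha)$.

**Lemma 5.** *In an $\alpha$-separated family $G$ with $|G|\ge2$, some pair of products is ordered in each of the two ways by at least $|G|/D$ members.*

*Proof.* Suppose not. Then every pair has a majority order, rejected by fewer than $|G|/D\le|G|/4$ members. These orders contain no cyclic triple, because every member rejects one of the three pairs of such a triple. So they form a ranking $\pi$.

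Put the products in a balanced binary search tree for $\pi$. There are at most $n\log_2n$ pairs consisting of a product and one of its proper ancestors. Call a product *misplaced* by $\tau$ if $\tau$ and $\pi$ compare it differently with one of its ancestors. If $x<_\pi y$ and neither is misplaced, their lowest common ancestor $z$ satisfies $x\le_\tau z\le_\tau y$. Hence $\tau$ misplaces at least $n-\mathrm{agr}(\pi,\tau)$ products.

By separation, at most one member has agreement greater than $(1+\alpha)n/2$ with $\pi$. So at least $|G|/2$ members each reverse at least $(1-\alpha)n/2$ of the ancestor pairs. Some pair is then reversed by at least $|G|/D$ members, a contradiction. ∎

**Proposition 5.** *For $\theta\ge2$, we have $w_t(n,\theta)\le2t\,\theta^{1/t}D^{1-1/t}$.*

*Proof.* Let $G$ be the set of classes consistent with the answers so far. One round with at most $2|G|$ new products identifies $G$: as in [1], repeatedly split a group of two or more members by a pair on which it is not unanimous, and ask for all these pairs. This settles the case $\theta\le D$.

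For any real $m\ge1$, one round with at most $2D|G|/m$ new products leaves at most $m$ candidates. Indeed, starting from $G$, split every group of more than $m$ members by a pair from Lemma 5. Each group created has more than $m/D$ members, so at most $D|G|/m$ pairs are used. The answer on these pairs determines the final group of the user.

Let $z=(\theta/D)^{1/t}>1$. In round $s<t$, take $m=\theta/z^s$, which costs at most $2Dz$ products. At most $\theta/z^{t-1}=Dz$ candidates reach the last round, which also costs at most $2Dz$. ∎

### 4.3 The resulting bounds

**Theorem 1.** *Fix $t\ge1$, $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$, and let $n$ be large.*

1. *If $n^{1/2+\gamma}\le\theta\le2^n$, then $w_t(n,\theta)=\Theta(n^{1/(2t)}(\ln\theta)^{1-1/(2t)})$.*
2. *If $\ln n\le\theta\le n^{1/2-\gamma}$, then $w_t(n,\theta)$ is $\Omega(\theta^{1/t})$ and $O(\theta^{1/t}(\ln n)^{1-1/t})$. Moreover, $w_1(n,\theta)=\Theta(\theta)$ and $w_2(n,\theta)=\Theta(\sqrt{\theta\ln n})$.*
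3. *If $\ln n\le\theta\le n^{O(1)}$, then $w_t(n,\theta)$ is within a factor $O(\ln n)$ of $\min(\theta,\sqrt n)^{1/t}$.*

*Proof.* Item 1 follows from Propositions 1 and 4, item 2 from Propositions 2, 3 and 5, and item 3 from Propositions 2, 4 and 5. ∎

Item 1 also has a form that needs no separation.

**Corollary 1.** *Fix $t$, $\gamma$ and $0<\varepsilon<1/2$, and let $n^{1/2+\gamma}\le\theta\le2^n$. Consider deterministic $t$-round questionnaires that find a ranking agreeing with the user's on at least $(1-\varepsilon)n$ products. In the worst case over all families of at most $\theta$ rankings, their optimal cost is $\Theta(n^{1/(2t)}(\ln\theta)^{1-1/(2t)})$.*

*Proof.* Proposition 4 gives the upper bound. Such a questionnaire identifies any $\alpha$-separated family with $\alpha<1-2\varepsilon$, so Theorem 1 gives the lower bound. ∎

## 5 Conclusion

When the catalog is large, separation in Ulam distance does not improve the order of the one-round bound of [1]. Its benefit appears with further rounds: up to logarithmic factors, and for polynomially many classes, $t$ rounds replace the number of witnesses by its $t$-th root.

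Some logarithmic gaps remain. We have not determined the exact power of $\ln n$ for $t\ge3$ with few classes, nor for $\theta=n^{1/2+o(1)}$. The sharp logarithmic factors of Propositions 1 and 3 are proved only for deterministic questionnaires, and that of Proposition 3 only for identification.

## 6 Appendix

*Proof of Lemma 1.* Fix two leaves and condition on their lowest common ancestor $v$. Consider their rankings before the sets $R_i$ are moved. All shuffles below $v$ are uniform, and the frozen zones are chosen independently of them. So the two rankings are independent and uniform among those that respect the partition of $v$.

At most $\alpha n/2$ products are inactive or frozen at $v$. The others lie in at most $n/b_*$ blocks. Let $X$ consist of $\lceil\alpha n/4\rceil$ of these other products, with $j_i$ of them in the $i$-th block. Since $1/j!\le e^{b_*}b_*^{-j}$, the two rankings agree on $X$ with probability

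$$\prod_i\frac1{j_i!}\le e^nb_*^{-\alpha n/4}\le(e/44)^n.$$

There are at most $2^n$ sets $X$ and $4^n$ pairs of leaves, and $(8e/44)^n\le2^{-n}$. Outside an event of this probability, all agreements are at most $3\alpha n/4$. Moving $r$ products in each of two rankings adds at most $2r\le\alpha n/4$ to their agreement. ∎

*Proof of Lemma 3.* Given the slopes, two rankings with different bases order the active products independently and uniformly. They agree on some $\lceil\alpha n/2\rceil$ active products with probability at most $2^n/\lceil\alpha n/2\rceil!=o(\theta^{-2})$. There are fewer than $\sqrt n$ inactive products, so with probability $1-o(1)$ all such pairs have agreement at most $\alpha n$.

Two slopes drawn for the same scale coincide with probability at most $dB^2n^{-(1-\gamma)/2}\le n^{-\gamma/2}$ in total. Suppose this does not happen. Take two rankings with the same base and with scales $j\ge j'$. Both list the $(j+1)$-segments one after another. Consider a common subsequence inside one such segment, and let $T=x+ia$ be the time in the first ranking.

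- If the rankings are twins, they order tied products oppositely. So $T$ strictly increases along the subsequence.
- If $j=j'$ and the second slope is $a'\ne a$, then $T$ and $T'=x+ia'$ are both nondecreasing. Together they determine the product, so $T+T'$ strictly increases.
- If $j>j'$, the second ranking keeps the $j$-segments in order, so $T$ and $i$ are both nondecreasing. Together they determine the product, so $T+i$ strictly increases.

In each case the increasing quantity is an integer in $[0,4h^j)$. The subsequence therefore uses at most a fraction $4/h$ of the segment, and the agreement is at most $4n/h+\sqrt n\le\alpha n$. ∎

*Proof of Lemma 4.* Fix $\rho$, $\tau$ and a set of at least $\delta N$ disjoint conflicts. Assign each conflict $(x,y)$ to the part containing $x$.

Suppose a part $A$ receives $m_A\ge1$ conflicts $(x_i,y_i)$, numbered so that $x_1<_\tau x_2<_\tau\cdots$. Put $\ell=\lceil m_A/2\rceil$, $Y_A=\{y_i:i\le\ell\}$ and $X_A=\{x_j:j\ge\ell\}$. For $i\le\ell\le j$ we have

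$$y_i<_\tau x_i\le_\tau x_j\qquad\text{and}\qquad x_j<_\rho y_i,$$

the latter because $x_j\in A$ and $y_i$ lies in a later part of the same block. So any set that meets both $X_A$ and $Y_A$ distinguishes $\rho$ from $\tau$. Both sets have at least $m_A/2$ elements, and all the sets $X_A,Y_A$ are pairwise disjoint.

Sample each product of a block $K$ independently with probability $p\le1/b$. For a part $A$ of $K$ we have $pm_A\le1$, so the sample meets both $X_A$ and $Y_A$ with probability at least $(1-e^{-pm_A/2})^2\ge p^2m_A^2/16$. These events are independent for different parts. Let $m_K$ be the sum of $m_A$ over the $q$ parts of $K$. By the Cauchy–Schwarz inequality, $\rho$ and $\tau$ agree on the sample with probability at most

$$\exp\Big(-\frac{p^2}{16}\sum_Am_A^2\Big)\le\exp\Big(-\frac{p^2m_K^2}{16q}\Big).\tag{2}$$

If $g=1$ and $q\ge\Lambda$, let $V$ be this sample with $p=\sqrt{\Lambda/q}\,/b$. Its expected size is $\sqrt{\Lambda q}$. Since $m_K\ge\delta qb$, the bound (2) is at most $e^{-\delta^2\Lambda/16}$.

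If $g\ge\Lambda$, select each block independently with probability $\Lambda/g$, and sample the selected blocks with $p=1/(b\sqrt q)$. The resulting set $V$ has expected size $\Lambda\sqrt q$. The numbers $\mu_K=m_K/(qb)$ lie in $[0,1]$ and have average at least $\delta$. By (2), the products of $V$ in block $K$ distinguish $\rho$ from $\tau$ with probability at least

$$\frac\Lambda g\big(1-e^{-\mu_K^2/16}\big)\ge\frac{\Lambda\mu_K^2}{32g}.$$

The blocks are independent, so $\rho$ and $\tau$ agree on $V$ with probability at most

$$\exp\Big(-\frac\Lambda{32g}\sum_K\mu_K^2\Big)\le e^{-\delta^2\Lambda/32}.$$

In both cases the distribution of $V$ does not depend on $\rho$ or $\tau$. ∎
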